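# When Belief Propagation Is Asymptotically Equivalent to MAP Estimation for Linear Systems with Arbitrary Sparsity Patterns of Large Degree

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper studies linear systems with Gaussian noise, independent bounded inputs, and a matrix of independent zero-mean entries. The variances of the entries are arbitrary, provided that their row and column sums are bounded and the largest of them vanishes. The factor graph therefore need not be random and may have many short cycles. At every load, the mutual information is shown to be asymptotically the minimum of an explicit potential. If the minimizer is isolated, almost all symbols see scalar Gaussian channels under maximum *a posteriori* (MAP) estimation. If, in addition, the normalized entries are bounded or the graph is locally tree-like, the asymptotic divergence between the true posterior and the output of relaxed belief propagation (BP) is determined. For such systems that are semi-regular, and whose scalar potential has a unique minimizer, relaxed BP is asymptotically equivalent to MAP if and only if that minimizer is the smallest solution of the Guo–Verdú fixed-point equation. The equivalence theorem of Wang and Guo required a random graph, no short cycles, and a unique solution of this equation.**

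## I. Introduction

Many problems in communications and statistics ask for a vector of independent symbols to be estimated from noisy linear measurements. Multiuser detection in code-division multiple access (CDMA) is the standard example. Two basic questions are how well the optimal estimator performs and whether belief propagation (BP) performs equally well.

For dense random matrices, Tanaka [1] and Guo and Verdú [2] predicted the optimal performance by the replica method. Each symbol sees a scalar Gaussian channel whose signal-to-noise ratio (SNR) is reduced by a factor called the efficiency. The efficiency solves a fixed-point equation, and a potential selects among multiple solutions.

Montanari and Tse [3] proved the prediction for binary inputs, sparse random spreading and small loads. Wang and Guo [4] treated general inputs and showed that BP asymptotically computes the posterior of each symbol. Their theorem assumes that the graph comes from a permutation-invariant ensemble, that it has no short cycles, and that the fixed-point equation has only one solution.

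Uniqueness has since been dispensed with for matrices with independent identically distributed (i.i.d.) entries. After the bound of Korada and Macris [5], the replica formula was proved by Reeves and Pfister [6] and by Barbier *et al.* [7], [8]. Together with state evolution [9], it decides when approximate message passing is optimal for those matrices. Korada and Montanari [10] showed, for binary inputs, that independent random sparsification to a large degree preserves the mutual information. Unequal variances have been treated for spatially coupled block matrices [7], for Gaussian inputs [11], and in low-rank matrix estimation [12]. The results on mutual information in these works concern matrices that are dense, built from dense blocks, or sparsified at random.

This paper allows the sparsity pattern to be deterministic and arbitrary. Band matrices, lattices and algebraic designs are included, and the degrees may diverge arbitrarily slowly. The nonzero entries remain random and must be small, and the inputs are bounded. We prove the following.

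(i) The mutual information is the minimum of a potential with one efficiency per chip, with an error bound that is uniform over all patterns.

(ii) If the minimizer is isolated, it determines the equivalent scalar channels of MAP estimation.

(iii) If, in addition, the normalized entries are bounded or short cycles are rare, the loss of relaxed BP has an exact asymptotic formula. For semi-regular systems with a unique minimizer, this gives a necessary and sufficient condition for equivalence to MAP that does not depend on the pattern.

The genie-aided sandwich of [3], [4] does not close when there are several fixed points, so we evaluate MAP estimation directly. Our upper bound is an interpolation in the spirit of [5], [7]. Our lower bound applies the cavity scheme of Aizenman, Sims and Starr [13] to a randomly thinned system. Spin glasses on deterministic graphs of large degree were recently studied in [14]–[16]. Of these, [16] is the closest in method, as it also runs a cavity argument on a variance profile by removing vertices in random order. Here the cavity terms are bounded by a weighted form of Stam's inequality, so that local efficiencies need not be shown to concentrate.

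The analysis of BP follows the tree counting of Bayati, Lelarge and Montanari [17], which Hachem [18] adapted to sparse variance profiles. The spectral norm bound used in [18] is established there for degrees that are at least logarithmic. We use a different norm, which needs no such growth.

Section II gives the model and Section III the theorems. BP is analyzed in Section IV, the mutual information is evaluated in Section V, and the two estimators are compared in Section VI. Section VII concludes.

## II. Model and Formulation

### A. Linear System

Let
$$\boldsymbol Y=\boldsymbol S\boldsymbol X+\boldsymbol N,\qquad \boldsymbol W=\boldsymbol S\boldsymbol X,\tag{1}$$
where $\boldsymbol S$ is $L\times K$, $\boldsymbol N\sim\mathcal N(0,\boldsymbol I)$, and $\boldsymbol S,\boldsymbol X,\boldsymbol N$ are independent. Rows are called chips, and $n=K+L$. The symbols are independent, and $X_k$ has an arbitrary distribution $P_k$ on $[-1,1]$.

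The entries are $S_{lk}=\sigma_{lk}G_{lk}$ with deterministic $\sigma_{lk}\ge0$. The $G_{lk}$ are i.i.d. with a distribution $P_S$ of zero mean, unit variance and finite moments of all orders. The receiver knows $\boldsymbol S$. Posteriors are conditioned on $\boldsymbol S$, and mutual informations and mean-square errors are conditioned on it and then averaged. Logarithms are natural, and $N$ denotes an independent standard Gaussian variable.

### B. Factor Graph and the Large-System Limit

The *profile* $\boldsymbol\Sigma=(\sigma_{lk}^2)$ is assumed to satisfy
$$\sum_k\sigma_{lk}^2\le B,\qquad \sum_l\sigma_{lk}^2\le B,\qquad \sigma_{lk}^2\le\delta\le1\tag{2}$$
for all $l,k$. The *large-system limit* refers to any sequence of such systems with $B$ and $P_S$ fixed and $\delta\to0$. For example, one may take $\boldsymbol\Sigma=\boldsymbol H/d$ with $d\to\infty$, where $\boldsymbol H$ is any binary matrix with at most $Bd$ ones in each row and column.

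The factor graph joins symbol $k$ to chip $l$ when $\sigma_{lk}>0$. We call the graphs *locally tree-like* if, for each $t$, all but $o(n)$ symbols have a cycle-free neighborhood of depth $2t$. This property is assumed only where stated.

### C. The MMSE and the Potential

Write $\mathcal E(U|V)$ for the minimum mean-square error (MMSE) of $U$ given $V$, and let
$$I_k(z)=I(X_k;\sqrt zX_k+N),\qquad \mathcal E_k(z)=\mathcal E(X_k|\sqrt zX_k+N).$$
For a bounded random vector $\boldsymbol V$ and $\boldsymbol Z=\sqrt\gamma\,\boldsymbol V+\boldsymbol N$, it is known [19], [20] that
$$\frac{d}{d\gamma}I(\boldsymbol V;\boldsymbol Z)=\frac12\sum_l\mathcal E(V_l|\boldsymbol Z),\qquad \frac{d}{d\gamma}\sum_l\mathcal E(V_l|\boldsymbol Z)=-\mathsf E\|\mathrm{Cov}(\boldsymbol V|\boldsymbol Z)\|_F^2.\tag{3}$$
Both identities also hold conditionally on side information. In particular $I_k'=\mathcal E_k/2$, $0\le\mathcal E_k\le1$ and $-1\le\mathcal E_k'\le0$.

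For $\boldsymbol\eta\in(0,\infty)^L$ put $z_k(\boldsymbol\eta)=\sum_l\sigma_{lk}^2\eta_l$, and define the *potential*
$$\Phi(\boldsymbol\eta)=\sum_kI_k(z_k(\boldsymbol\eta))+\sum_lg(\eta_l),\qquad g(\eta)=\frac{\eta-1-\log\eta}{2}.\tag{4}$$
Let $\boldsymbol\eta^*$ be a minimizer and $z_k^*=z_k(\boldsymbol\eta^*)$. Differentiation gives
$$1/\eta_l^*=1+\sum_k\sigma_{lk}^2\mathcal E_k(z_k^*).\tag{5}$$
Hence potentials may be, and from now on are, minimized over $(0,1]^L$.

The minimizer is *isolated* if for every $\epsilon>0$ there is $c>0$ such that, eventually along the sequence, $\sum_l|\eta_l-\eta_l^*|\ge\epsilon n$ implies $\Phi(\boldsymbol\eta)\ge\min\Phi+cn$.

### D. Semi-Regular Systems

A sequence of systems is *semi-regular* with load $\beta\in(0,\infty)$ if the following conditions hold.

- All symbols have the same nondegenerate distribution $P_X$.
- The variances are $\sigma_{lk}^2=A_k^2\rho_{lk}$. The amplitudes $A_k$ are known to the receiver and are i.i.d. copies of a bounded positive variable $A$.
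- The deterministic matrix $(\rho_{lk})$ obeys (2), $K/L\to\beta$, and
$$\sum_k\Big|\sum_l\rho_{lk}-1\Big|+\sum_l\Big|\sum_k\rho_{lk}-\beta\Big|=o(n).\tag{6}$$

Put $\bar I(\eta)=I(X;\sqrt\eta AX+N|A)$ and $\mathcal E_{X,A}(\eta)=\mathcal E(AX|\sqrt\eta AX+N,A)$. The stationary points of the scalar potential $C(\eta)=\bar I(\eta)+g(\eta)/\beta$ are the solutions of the Guo–Verdú equation
$$\eta^{-1}=1+\beta\,\mathcal E_{X,A}(\eta).\tag{7}$$
Let $\eta_{\rm BP}$ be the smallest solution, and let $\eta_{\rm MAP}$ be the global minimizer of $C$ when it is unique.

Uniqueness of the minimizer fails for at most countably many loads. Indeed, $\min_\eta[\beta\bar I(\eta)+g(\eta)]$ is concave in $\beta$, and two minimizers give it two different supergradients.

### E. The Relaxed and the Classical BP

Starting from $\boldsymbol\eta^0=0$, define
$$z_k^t=z_k(\boldsymbol\eta^t),\qquad 1/\eta_l^{t+1}=1+\sum_k\sigma_{lk}^2\mathcal E_k(z_k^t).\tag{8}$$
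Let $q_k^t(dx|u)\propto e^{xu-z_k^tx^2/2}P_k(dx)$. This is the posterior of $X_k$ given $z_k^tX_k+\sqrt{z_k^t}N=u$. Its mean $f_k^t(u)$ and the first two derivatives of that mean are bounded by an absolute constant.

The *relaxed BP* starts from $u_{k\to l}^0=0$ and iterates
$$r_{l\to k}^{t+1}=Y_l-\sum_{i\ne k}S_{li}f_i^t(u_{i\to l}^t),\qquad u_{k\to l}^{t+1}=\sum_{j\ne l}\eta_j^{t+1}S_{jk}r_{j\to k}^{t+1}.\tag{9}$$
The same formulas with unrestricted sums define $r_l^{t+1}$ and $u_k^{t+1}$, and we set $r_l^0=u_k^0=0$. The output is $\hat p_k^t=q_k^t(\cdot|u_k^t)$. This is the algorithm of [4], with weights added to allow for unequal chips. It will be compared with the true posterior $p_k$ of $X_k$ given $\boldsymbol Y$.

If the depth-$2t$ neighborhood of $k$ is a tree, then $t$ iterations of the *classical* sum-product BP return the posterior of $X_k$ given the chips in that neighborhood.

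## III. Main Results

### A. MMSE and Mutual Information

*Theorem 1 (The mutual information):* There is a function $\omega$, depending only on $B$ and $P_S$, with $\omega(\delta)\to0$ as $\delta\to0$, such that every system obeying (2) satisfies
$$-n\,\omega(\delta)\le I(\boldsymbol X;\boldsymbol Y)-\min\Phi\le n\sqrt{B\delta}.$$

*Theorem 2 (Symbol and chip nodes):* If the minimizer is isolated, then each of the sums
$$\sum_k\big|I(X_k;\boldsymbol Y)-I_k(z_k^*)\big|,\quad \sum_k\big|\mathcal E(X_k|\boldsymbol Y)-\mathcal E_k(z_k^*)\big|,\quad \sum_l\big|\mathcal E(W_l|\boldsymbol Y)-(1-\eta_l^*)\big|$$
is $o(n)$ in the large-system limit.

Isolation holds in the absence of a first-order phase transition.

*Proposition 1:* Suppose $n^{-1}I(\boldsymbol X;\sqrt\gamma\,\boldsymbol{SX}+\boldsymbol N)$ converges, for $\gamma$ near 1, to a function that is differentiable at $\gamma=1$. Then the minimizer is isolated.

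These functions of $\gamma$ are concave and uniformly Lipschitz. Every sequence of systems therefore has a subsequence along which isolation holds at all but countably many SNRs.

### B. Optimality of Belief Propagation

Let $\sum_k'$ denote the sum over all symbols if $P_S$ has bounded support. Otherwise it denotes the sum over symbols whose depth-$2t$ neighborhood is a tree.

*Theorem 3 (The gap between BP and MAP):* Suppose the minimizer is isolated. Suppose also that $P_S$ has bounded support or that the graphs are locally tree-like. Then, for every fixed $t$,
$${\sum_k}'\Big|\mathsf E\,D(p_k\|\hat p_k^t)-\big[I_k(z_k^*)-I_k(z_k^t)\big]\Big|=o(n).$$

*Theorem 4 (Semi-regular systems):* Consider any semi-regular sequence.

(a) $I(\boldsymbol X;\boldsymbol Y)/K\to\min C$.

(b) If $C$ has a unique minimizer, then the conclusions of Theorems 2 and 5 hold with $\eta_{\rm MAP}$ in place of $\eta_l^*$ and $A_k^2\eta_{\rm MAP}$ in place of $z_k^*$, after averaging over the amplitudes.

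(c) If, in addition, $P_S$ has bounded support or the graphs are locally tree-like, then
$$\lim_{t\to\infty}\lim\frac1K{\sum_k}'\mathsf E\,D(p_k\|\hat p_k^t)=\bar I(\eta_{\rm MAP})-\bar I(\eta_{\rm BP}),\tag{10}$$
and
$$\lim_{t\to\infty}\limsup\frac1K\sum_k\mathsf E\|p_k-\hat p_k^t\|_{\rm TV}=0\quad\Longleftrightarrow\quad\eta_{\rm BP}=\eta_{\rm MAP}.\tag{11}$$
The inner limits are large-system limits. On locally tree-like graphs, $\eta_{\rm BP}=\eta_{\rm MAP}$ also implies the left side of (11) for the classical BP.

The hypothesis of [4], that (7) has one solution, is a special case of $\eta_{\rm BP}=\eta_{\rm MAP}$. With $\pm1$ spreading, Theorem 4 places no restriction on cycles.

### C. Equivalent Scalar Gaussian Channels

The next theorem applies whether or not BP is optimal.

*Theorem 5 (Symbol-wise equivalent channel):* Suppose the minimizer is isolated. For every measurable $\phi:[-1,1]\to[-1,1]$ and every continuous $\psi$,
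$$\sum_k\Big|\mathsf E\,\psi\big(\mathsf E[\phi(X_k)|\boldsymbol Y]\big)-\mathsf E\,\psi\big(\mathsf E[\phi(X_k)|\sqrt{z_k^*}X_k+N]\big)\Big|=o(n).$$

On a fixed finite alphabet, such test functions span a dense set of continuous functions of the posterior. The theorem then identifies the law of the posterior and the MAP symbol error rate.

*Remark 1 (Exceptional chips):* Suppose (2) holds only after rows of total variance $o(n)$ are set to zero. Form $\Phi$ and the relaxed BP from the reduced profile. Then Theorem 1 holds with error $o(n)$, and Theorems 2–5 are unchanged. Section VI-D proves this and shows that it covers the regular and Poisson ensembles of [4] with diverging symbol degrees and bounded amplitudes. In those ensembles the symbols are exchangeable, so (11) is a statement about each symbol.

*Remark 2:* Unlike [4], we do not allow unbounded inputs or amplitudes, or a positive fraction of symbols of bounded degree. Some smallness condition on the entries is necessary: a diagonal matrix of random signs has $I(\boldsymbol X;\boldsymbol Y)/K=C(1)>\min C$.

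## IV. BP and the Iterative Formula

Let $d_q$ denote the Wasserstein distance of order $q$ between the laws of two random vectors. This section proves that (8) describes the relaxed BP.

*Proposition 2:* Suppose $P_S$ has bounded support or the graphs are locally tree-like. For every fixed $t$,
$${\sum_k}'d_1\Big((X_k,u_k^t),\ (X_k,z_k^tX_k+\sqrt{z_k^t}N)\Big)=o(n).$$

### A. The Computation Tree

We run (9) with functions $h_k^t$ in place of $f_k^t$, keeping the weights (8). Either $h=f$, or the $h_k^t$ are polynomials with uniformly bounded degrees and coefficients. In terms of $\xi_{l\to k}^t=r_{l\to k}^t-S_{lk}X_k$, the recursion reads
$$\begin{aligned}\xi_{l\to k}^{t+1}&=N_l+\sum_{i\ne k}S_{li}\big(X_i-h_i^t(u_{i\to l}^t)\big),\\ u_{k\to l}^{t+1}&=X_k\sum_{j\ne l}\eta_j^{t+1}S_{jk}^2+\sum_{j\ne l}\eta_j^{t+1}S_{jk}\xi_{j\to k}^{t+1}.\end{aligned}\tag{12}$$
Unrestricted sums again give $r_l^{t+1}$ and $u_k^{t+1}$. Define $\nu_k^0=0$ and
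$$\mu_l^{t+1}=1+\sum_i\sigma_{li}^2\,\mathsf E\big(X_i-h_i^t(z_i^tX_i+\sqrt{\nu_i^t}N)\big)^2,\qquad \nu_k^{t+1}=\sum_l\sigma_{lk}^2(\eta_l^{t+1})^2\mu_l^{t+1}.\tag{13}$$

The *computation tree* of a message is obtained by unrolling (12). It has one node for each nonbacktracking walk that arises, and its nodes and edges carry independent copies of the corresponding $X_k$, $N_l$ and $S_{lk}$.

*Lemma 1:* Fix $t,q\ge1$. On the computation tree, the following statements hold in $d_q$, uniformly in $k$ and $l$.

- The pairs $(X_k,u_k^t)$ and $(X_k,u_{k\to l}^t)$ are within $o(1)$ of $(X_k,z_k^tX_k+\sqrt{\nu_k^t}N)$.
- The variables $r_l^t$ and $\xi_{l\to k}^t$ are within $o(1)$ of $\sqrt{\mu_l^t}N$.

*Proof:* We use induction on $t$. On the tree, the summands in the first line of (12) are independent and centered, and the $i$-th has $q$-th absolute moment $O(\sigma_{li}^q)$. Rosenthal's inequality bounds all moments of their sum. Since $\sum_i\sigma_{li}^3\le B\sqrt\delta$, Lyapunov's central limit theorem applies. The variance of $\xi_{l\to k}^{t+1}$ is $\mu_l^{t+1}+o(1)$ by the induction hypothesis.

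The same reasoning applies to the last sum in (12), which is independent of $X_k$. The coefficient of $X_k$ is $z_k^{t+1}+O(\sqrt\delta)$ in $L^2$ and has bounded moments. Bounded moments of all orders turn weak approximation into approximation in $d_q$. ∎

For $h=f$, (8) and (13) give $\mu_l^t=1/\eta_l^t$ and $\nu_k^t=z_k^t$. This proves the estimate of Proposition 2 for all symbols with cycle-free neighborhoods.

### B. Short Cycles

*Lemma 2:* For polynomial $h$, Lemma 1 also holds on the factor graph itself.

*Proof:* Use (12) to expand a moment of a message, or a joint moment with its symbol. The terms are indexed by finitely many rooted trees, together with nonbacktracking maps of these trees into the factor graph that fix the root. Each term is a bounded coefficient times a monomial in $S,X,N$, and every tree edge contributes at least one factor of $S$. The expansion on the computation tree has the same indices and coefficients.

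If the image of a map is a tree, two nodes have the same image exactly when they correspond to the same walk. The term then has the same expectation in both models.

Suppose instead that the image contains a cycle. In both models the expectation vanishes unless every edge of the image has total exponent at least two. In that case it is $O(\prod_e\sigma_e^2)$, the product being over the edges of the image. Now sum over all images of a given isomorphism type with $m$ vertices. An edge outside a spanning tree contributes at most $\delta$. Summation over the spanning tree, from the leaves inward, contributes at most $B^{m-1}$.

The moments in the two models therefore differ by $O(\delta)$. The target laws in Lemma 1 belong to a compact family whose members are determined by their moments, and the claim follows. ∎

### C. From Polynomials to the Relaxed BP

For the rest of this section $P_S$ has bounded support. Let $|\cdot|_q$ be the $\ell^q$ norm, and for a random vector let $\|\boldsymbol a\|_q=(n^{-1}\mathsf E|\boldsymbol a|_q^q)^{1/q}$.

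*Lemma 3:* There is $c=c(B,P_S)$ such that all random vectors $\boldsymbol a,\boldsymbol b$, which may depend on $\boldsymbol S$, satisfy
$$\|\boldsymbol{Sa}\|_2\le c\|\boldsymbol a\|_4,\qquad\|\boldsymbol S^\top\boldsymbol b\|_1\le c\|\boldsymbol b\|_2.$$

*Proof:* Suppose $|G_{lk}|\le M$, and let $\boldsymbol v\in\{0,\pm1\}^K$ have $m$ nonzero entries. The coordinates of $\boldsymbol{Sv}$ are independent and sub-Gaussian with variance proxies $M^2b_l$, where $b_l\le B$ and $\sum_lb_l\le Bm$. Hence
$$\mathsf E\exp\frac{|\boldsymbol{Sv}|_2^2}{4M^2B}\le\prod_l\Big(1-\frac{b_l}{2B}\Big)^{-1/2}\le e^{m/2}.$$
There are at most $(2en/m)^m$ such vectors. With probability at least $1-e^{-y}$, therefore,
$$|\boldsymbol{Sv}|_2^2\le c\,(m\log(en/m)+y)$$
for all $m$ and $\boldsymbol v$. By convexity the bound extends to $\boldsymbol v\in[-1,1]^K$ with at most $m$ nonzero entries.

Sort the coordinates of $\boldsymbol a$ by decreasing magnitude, and split them into blocks of sizes $1,2,4,\dots$. The entries in the block of size $2^j$ have magnitude at most $2^{-j/4}|\boldsymbol a|_4$. Summing over blocks gives $|\boldsymbol{Sa}|_2\le c(n^{1/4}+\sqrt y)|\boldsymbol a|_4$.

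Thus $n^{-1/4}$ times the operator norm of $\boldsymbol S:\ell^4\to\ell^2$ has bounded fourth moment. This norm equals that of $\boldsymbol S^\top:\ell^2\to\ell^{4/3}$. Both claims follow from Hölder's inequality. ∎

*Proof of Proposition 2:* Fix $\epsilon\in(0,1)$. For $s\le t$ choose polynomials $h_k^s$ such that
$$\mathsf E|h_k^s(U)-f_k^s(U)|^4+\mathsf E|(h_k^s)'(U)-(f_k^s)'(U)|^4\le\epsilon^4\tag{14}$$
for every Gaussian $U$ with mean in $[-B,B]$ and variance at most $B(1+9B)$.

A finite list of polynomials, independent of the system, suffices for this. For any $a>0$, bounded continuous functions can be approximated by polynomials in the norm $\sup_ue^{-au^2}|\cdot|$ [21], and the derivatives $(f_k^s)'$ form a precompact family in that norm. Take $a$ small, approximate the derivatives, and integrate.

Induction in (13) now gives $\mu_l^s\le1+9B$ and $\nu_k^s\le B(1+9B)$. It also gives $\nu_k^s-z_k^s\to0$ uniformly as $\epsilon\to0$. We mark the polynomial iterates with a tilde.

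The messages satisfy
$$u_{k\to l}^s=u_k^s-\eta_l^sS_{lk}r_{l\to k}^s,\qquad r_{l\to k}^{s+1}=r_l^{s+1}+S_{lk}f_k^s(u_{k\to l}^s).$$
Taylor expansion therefore yields
$$\begin{aligned}r_l^{s+1}&=Y_l-\sum_iS_{li}f_i^s(u_i^s)+\eta_l^sr_l^s\sum_iS_{li}^2(f_i^s)'(u_i^s)+\alpha_l,\\ u_k^{s+1}&=\sum_l\eta_l^{s+1}S_{lk}r_l^{s+1}+f_k^s(u_k^s)\sum_l\eta_l^{s+1}S_{lk}^2+\alpha_k'.\end{aligned}\tag{15}$$
The remainders obey
$$|\alpha_l|\le c\,\chi(r_l^s),\qquad|\alpha_k'|\le c\sqrt\delta\sum_lS_{lk}^2(1+|r_l^s|),$$
where $\chi(r)=\min\{1+|r|,\sqrt\delta(1+|r|)^2\}$ is 2-Lipschitz. The polynomial iterates satisfy (15) with $h$ in place of $f$. Their remainders are $O(\sqrt\delta)$ in $L^2$, by the moment bounds of Lemma 2.

Let $a_s=\limsup\|\boldsymbol u^s-\tilde{\boldsymbol u}^s\|_1$ and $b_s=\limsup\|\boldsymbol r^s-\tilde{\boldsymbol r}^s\|_2$, so that $a_0=b_0=0$. Constants below do not depend on $\epsilon$. Since $f$ is bounded and Lipschitz, (14) and Lemma 2 give
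$$\limsup\|f^s(\boldsymbol u^s)-h^s(\tilde{\boldsymbol u}^s)\|_4\le ca_s^{1/4}+\epsilon.$$
The same bound holds for the derivatives. Lemma 2 also gives $\limsup\|\tilde{\boldsymbol r}^s\|_4\le c$, and hence $\limsup\|\chi(\boldsymbol r^s)\|_2\le2b_s$.

Subtract the two versions of (15). The matrix $(S_{lk}^2)$ has bounded row and column sums, so it is bounded on every $\ell^q$. With Lemma 3 and Hölder's inequality we obtain
$$b_{s+1}\le c(b_s+a_s^{1/4}+\epsilon),\qquad a_{s+1}\le c(b_{s+1}+a_s^{1/4}+\epsilon).$$
Thus $a_t\to0$ as $\epsilon\to0$. Lemma 2 and $\nu_k^t-z_k^t\to0$ complete the proof. ∎

## V. The Mutual Information

This section proves Theorem 1.

### A. The Upper Bound

We exchange the chips one at a time for scalar observations. Fix $\boldsymbol\eta\in(0,1]^L$ and $y\ge0$. Let $\mathcal D_l(y)$ consist of $Y_1,\dots,Y_l$ and an independent Gaussian observation of each $X_k$ at SNR $y+\sum_{j>l}\sigma_{jk}^2\eta_j$. Let $\mathcal D_l^-(y)$ be the same data without $Y_l$. The function
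$$m_l(y)=\sum_k\sigma_{lk}^2\,\mathcal E(X_k|\mathcal D_l^-(y))$$
is nonincreasing and takes values in $[0,B]$.

Row $l$ has centered independent entries and is independent of $\mathcal D_l^-(y)$, so $\mathcal E(W_l|\mathcal D_l^-(y))=m_l(y)$. The Gaussian maximum-entropy bound gives
$$I(\boldsymbol X;\mathcal D_l(y))-I(\boldsymbol X;\mathcal D_l^-(y))\le\tfrac12\log(1+m_l(y))\le g(\eta_l)+\tfrac12\eta_lm_l(y).$$
Passing from $\mathcal D_l^-(y)$ to $\mathcal D_{l-1}(y)$ raises the SNR of symbol $k$ by $\sigma_{lk}^2\eta_l\le\delta$. By (3) and monotonicity of the MMSE,
$$I(\boldsymbol X;\mathcal D_{l-1}(y))-I(\boldsymbol X;\mathcal D_l^-(y))\ge\tfrac12\eta_lm_l(y+\delta).$$
Subtracting and summing over $l$, we find
$$I(\boldsymbol X;\boldsymbol Y)\le\Phi(\boldsymbol\eta)+\frac{Ky}2+\frac12\sum_l\big[m_l(y)-m_l(y+\delta)\big].$$
The average of each bracket over $y\in[0,\epsilon]$ is at most $B\delta/\epsilon$. The choice $\epsilon=\sqrt{B\delta}$ proves the upper bound.

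### B. Three Lemmas

The first lemma shows that random thinning acts uniformly on a potential.

*Lemma 4:* Let $w_l\in[-1,1]$ be independent random variables, and let $\varphi_l$ be 1-Lipschitz with $\varphi_l(0)=0$. Then
$$\mathsf E\sup_{\boldsymbol x\in[0,1]^K}\Big|\sum_l(w_l-\mathsf Ew_l)\,\varphi_l((\boldsymbol\Sigma\boldsymbol x)_l)\Big|\le4n\sqrt{B\delta}.$$
The same holds with the roles of chips and symbols exchanged.

*Proof:* Let $\varepsilon_l$ be independent random signs. Symmetrization and the contraction inequality [22, Lemma 6.3 and Theorem 4.12] each cost a factor of two. They bound the left side by
$$4\,\mathsf E\sup_{\boldsymbol x}\Big|\sum_l\varepsilon_l(\boldsymbol\Sigma\boldsymbol x)_l\Big|\le4\sum_k\mathsf E\Big|\sum_l\varepsilon_l\sigma_{lk}^2\Big|\le4K\sqrt{B\delta}.\qquad∎$$

In the next two lemmas, $\boldsymbol Z=\boldsymbol V+\boldsymbol N$ is the output of any system of the form (1). Brackets $\langle\cdot\rangle$ denote expectation given $\boldsymbol Z$ and the matrix of that system. Put
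$$\hat{\boldsymbol N}=\langle\boldsymbol N\rangle,\qquad\boldsymbol\Gamma=\mathrm{Cov}(\boldsymbol N|\boldsymbol Z).$$
If $p_Z$ is the density of $\boldsymbol Z$ given the matrix, direct calculation shows that
$$\hat{\boldsymbol N}=-\nabla\log p_Z,\qquad\nabla\hat{\boldsymbol N}=\boldsymbol I-\boldsymbol\Gamma,\qquad\mathcal E(V_l|\boldsymbol Z)=1-\mathsf E\hat N_l^2.\tag{16}$$
By Jensen's inequality, every moment of $\hat N_l$ and of $\Gamma_{lj}$ is bounded independently of the system.

*Lemma 5 (One more symbol):* Let $s_l=a_lG_l$ be a new independent column, with $a_l\ge0$, $a_l^2\le\delta$ and $b=\sum_la_l^2\le B$. Let $X_0\sim P_0$ be a new independent symbol in $[-1,1]$. Define
$$\zeta=\sum_la_l^2\hat N_l^2,\qquad\kappa=\sum_{l,j}a_l^2a_j^2\,\mathsf E\Gamma_{lj}^2.$$
Then
$$\big|I(X_0;\boldsymbol Z+\boldsymbol sX_0)-\mathsf EI_0(\zeta)\big|\le\omega_1(\delta+\kappa).$$
Here $\omega_1$ is bounded, depends only on $B$ and $P_S$, and tends to zero at zero.

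*Proof:* Both terms lie in $[0,B/2]$. It thus suffices to show that their difference vanishes along any sequence with $\delta+\kappa\to0$.

Write $(\boldsymbol x,\boldsymbol y)=\sum_la_l^2x_ly_l$ and $\boldsymbol e=\boldsymbol N-\hat{\boldsymbol N}$. Let $\boldsymbol e'$ be a conditionally independent copy of $\boldsymbol e$. Then
$$\mathsf E[(\boldsymbol N,\boldsymbol N)-b]^2\le2B\delta,\qquad\mathsf E(\boldsymbol e,\boldsymbol e')^2=\kappa,\qquad\mathsf E(\boldsymbol e,\hat{\boldsymbol N})^2\le\sqrt{\kappa\,\mathsf E\zeta^2}.$$
Since $\mathsf E\zeta^2\le3B^2$, both $(\boldsymbol e,\boldsymbol e)$ and $v=\langle(\boldsymbol e,\boldsymbol e)\rangle$ equal $b-\zeta+o(1)$ in $L^2$.

We next use the two-copy argument for random projections (cf. [23], [6]). For fixed $\boldsymbol y$,
$$\big|\mathsf Ee^{\mathrm i\boldsymbol s^\top\boldsymbol y}-e^{-(\boldsymbol y,\boldsymbol y)/2}\big|\le c\sum_la_l^3|y_l|^3.$$
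Apply this with $\boldsymbol y=\theta\boldsymbol e$ and with $\boldsymbol y=\theta(\boldsymbol e-\boldsymbol e')$. Expanding the square gives, for every $\theta$,
$$\mathsf E\big|\langle e^{\mathrm i\theta\boldsymbol s^\top\boldsymbol e}\rangle-e^{-\theta^2v/2}\big|^2\to0,$$
where $\boldsymbol s$ is held fixed inside the brackets. The Lévy distance between the conditional law of $\boldsymbol s^\top\boldsymbol e$ and $\mathcal N(0,v)$ therefore vanishes in probability.

We have $\mathsf E[e^{-2u\boldsymbol s^\top\boldsymbol N}|\boldsymbol s]=e^{2u^2|\boldsymbol s|_2^2}$. Also $|\boldsymbol s|_2^2-b\to0$ in probability, and $\boldsymbol s^\top\hat{\boldsymbol N}$ is bounded in $L^2$. Hence $\langle e^{-2u\boldsymbol s^\top\boldsymbol e}\rangle$ is tight, and it follows that
$$\log\langle e^{-u\boldsymbol s^\top\boldsymbol e}\rangle-u^2v/2\to0$$
in probability for each $u$. By convexity the convergence is uniform on $|u|\le2$. Consequently the likelihood ratio
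$$R(u)=\frac{p_Z(\boldsymbol Z+u\boldsymbol s)}{p_Z(\boldsymbol Z)}=\big\langle e^{-u\boldsymbol s^\top\boldsymbol N-u^2|\boldsymbol s|_2^2/2}\big\rangle$$
satisfies $\log R(u)=-u\boldsymbol s^\top\hat{\boldsymbol N}-u^2\zeta/2+o(1)$ in probability, uniformly on $|u|\le2$.

The mutual information equals $-\mathsf E\log\Theta$, where $\Theta=\int R(X_0-x)P_0(dx)$. We have $\mathsf E\Theta=1$, and Jensen's inequality gives $\log\Theta\ge-2|\boldsymbol s^\top\hat{\boldsymbol N}|-2|\boldsymbol s|_2^2$. So $\log\Theta$ is uniformly integrable, and the mutual information is
$$-\mathsf E\log\int e^{-(X_0-x)\boldsymbol s^\top\hat{\boldsymbol N}-(X_0-x)^2\zeta/2}P_0(dx)+o(1).$$
This logarithm has bounded third derivative in $\boldsymbol s^\top\hat{\boldsymbol N}$. Lindeberg's method replaces that variable by $\sqrt\zeta N$ at a cost $O(\sqrt\delta)$, and the resulting expression is $\mathsf EI_0(\zeta)$. ∎

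*Lemma 6 (One chip):* Let $\tau\ge1$ be a continuously differentiable function of $\boldsymbol Z$, which may also depend on the matrix and is bounded by a constant. Let $\lambda^2=\mathsf E(\partial_l\tau)^2<\infty$. Then
$$I(\boldsymbol V;Z_l|\boldsymbol Z_{\setminus l})-\tfrac12\mathcal E(V_l|\boldsymbol Z)\ge\tfrac12\mathsf E\big[\log\tau-(\tau-1)\hat N_l^2\big]-\lambda-\lambda^2.$$

*Proof:* Condition on the matrix and on $\boldsymbol Z_{\setminus l}$. Change variables from $Z_l$ to $U$, where $dU/dZ_l=\tau^{-1/2}$. The differential entropy and Fisher information of $U$ are
$$h(U)=h(Z_l)-\tfrac12\mathsf E\log\tau,\qquad J(U)=\mathsf E\,\tau\Big(\hat N_l-\frac{\partial_l\tau}{2\tau}\Big)^2.$$
Stam's inequality [24] states that $h(U)\ge\frac12\log(2\pi e/J(U))$. The right side is at least $\frac12\log(2\pi e)+\frac12(1-J(U))$.

Average over the conditioning and expand the square. The claim follows from (16) and the identity $I(\boldsymbol V;Z_l|\boldsymbol Z_{\setminus l})=h(Z_l|\boldsymbol Z_{\setminus l})-\frac12\log(2\pi e)$. ∎

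### C. The Lower Bound

Fix $\epsilon\in(0,1/4)$ and $\gamma\in[1-\epsilon,1]$. Keep each chip and each symbol independently with probability $p$, and call the retained sets $\mathcal L$ and $\mathcal K$. Consider the thinned system
$$\boldsymbol Z=\boldsymbol V+\boldsymbol N_{\mathcal L},\qquad\boldsymbol V=\sqrt{\gamma/p}\;\boldsymbol S_{\mathcal L\mathcal K}\boldsymbol X_{\mathcal K}.$$
Let $F(p)$ be its mutual information, averaged over the two sets. Then $F\ge0$ and $F(1)\le I(\boldsymbol X;\boldsymbol Y)$.

Introduce the weights
$$w_l'=\frac{1\{l\in\mathcal L\}}p,\qquad w_k=\frac{1\{k\notin\mathcal K\}}{1-p},$$
all of mean one. For $k\notin\mathcal K$ let $\boldsymbol s_k=\sqrt{\gamma/p}\,\boldsymbol S_{\mathcal Lk}$. We differentiate the sampling probabilities and, by (3), the factor $\gamma/p$. With the chain rule for mutual information this gives
$$F'(p)=\mathsf E\sum_{l\in\mathcal L}w_l'\Big[I(\boldsymbol V;Z_l|\boldsymbol Z_{\setminus l})-\tfrac12\mathcal E(V_l|\boldsymbol Z)\Big]+\mathsf E\sum_{k\notin\mathcal K}w_k\,I(X_k;\boldsymbol Z+\boldsymbol s_kX_k).\tag{17}$$
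In particular, $F'\ge-L/2$.

Now let $p\in[\epsilon,1-\epsilon]$, so that all weights are at most $1/\epsilon$. Constants below may depend on $\epsilon$. Call an error *negligible* if its expected absolute value, averaged over $\gamma\in[1-\epsilon,1]$, is $o(n)$ as $\delta\to0$, uniformly in $p$ and in the system. The second identity in (3), together with $\mathcal E(V_l|\boldsymbol Z)\le1$, gives
$$\int_{1-\epsilon}^1\mathsf E\|\boldsymbol\Gamma\|_F^2\,d\gamma\le2L.\tag{18}$$

For all $k\le K$ and $l\le L$, define the random variables
$$\zeta_k=\gamma\sum_{l\in\mathcal L}w_l'\sigma_{lk}^2\hat N_l^2,\qquad v_k=\mathcal E_k(\zeta_k),\qquad\tau_l=1+\gamma\sum_kw_k\sigma_{lk}^2v_k.$$
We shall use that $\boldsymbol Q=\boldsymbol\Sigma\boldsymbol\Sigma^\top$ has entries at most $B\delta$ and row sums at most $B^2$.

*The symbol terms.* Apply Lemma 5 to each $k\notin\mathcal K$, with $B/\epsilon$ and $\delta/\epsilon$ in place of $B$ and $\delta$. The parameters $\kappa_k$ satisfy
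$$\sum_{k\notin\mathcal K}\kappa_k\le\epsilon^{-2}B\delta\,\mathsf E\|\boldsymbol\Gamma\|_F^2.$$
By (18) and Markov's inequality, the last term of (17) equals $\mathsf E\sum_kw_kI_k(\zeta_k)$ up to a negligible error.

*The chip terms.* Let $\boldsymbol M=\boldsymbol I-\boldsymbol\Gamma$. By (16) and $|\mathcal E_k'|\le1$, for $l\in\mathcal L$,
$$|\partial_l\tau_l|\le2\epsilon^{-2}\sum_{j\in\mathcal L}Q_{lj}|\hat N_j||M_{jl}|.$$
This gives $\mathsf E|\partial_l\tau_l|^3\le c$. By the Cauchy–Schwarz inequality it also gives
$$\mathsf E\sum_{l\in\mathcal L}|\partial_l\tau_l|\le c\,(LB^3\delta)^{1/2}\big(\mathsf E\|\boldsymbol M\|_F^2\big)^{1/2},$$
which is negligible by (18). Interpolation between the first and third moments shows that the error in Lemma 6, applied with $\tau=\tau_l$, is at most $c(\mathsf E|\partial_l\tau_l|)^{1/4}$. By Jensen's inequality these errors have a negligible sum.

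*Recovering the potential.* By construction,
$$\sum_{l\in\mathcal L}w_l'(\tau_l-1)\hat N_l^2=\sum_kw_kv_k\zeta_k.$$
Up to a negligible error, therefore,
$$F'(p)\ge\mathsf E\Big[\sum_kw_k\big(I_k(\zeta_k)-\tfrac12v_k\zeta_k\big)+\tfrac12\sum_lw_l'\log\tau_l\Big].\tag{19}$$
Lemma 4, after rescaling, allows $w_l'$ to be replaced by 1 in the last sum at negligible cost. The lemma is uniform in $\boldsymbol x$, so the dependence of $\tau_l$ on the retained sets does not matter.

Set $\eta_l=1/\tau_l\in(0,1]$ and $y_k=\gamma z_k(\boldsymbol\eta)$. The function $I_k$ is concave and has slope $v_k/2$ at $\zeta_k$, so
$$I_k(\zeta_k)-\tfrac12v_k\zeta_k\ge I_k(y_k)-\tfrac12v_ky_k.$$
Moreover, $\sum_kw_kv_ky_k=\sum_l\eta_l(\tau_l-1)=\sum_l(1-\eta_l)$. The bracket in (19), with $w_l'$ replaced by 1, is thus at least
$$\sum_kw_kI_k(\gamma z_k(\boldsymbol\eta))+\sum_lg(\eta_l).$$
A second use of Lemma 4 replaces $w_k$ by 1. Whatever the value of the random vector $\boldsymbol\eta$, the result is at least $\min\Phi-\epsilon Bn/2$.

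Integrate over $p\in[\epsilon,1-\epsilon]$ and average over $\gamma$. Using $F(\epsilon)\ge0$, $F'\ge-L/2$ and $0\le\min\Phi\le Bn/2$, we obtain
$$I(\boldsymbol X;\boldsymbol Y)\ge\min\Phi-\epsilon(2B+1)n-o(n),$$
uniformly over the systems. Since $\epsilon$ is arbitrary, Theorem 1 is proved. ∎

## VI. The Equivalence of BP and MAP

### A. Perturbing the System

Theorem 1 holds for all profiles and priors, so it can be applied to modified versions of the given system. In this subsection and the next, the minimizer is assumed to be isolated. Write $a\approx b$ if $\lim_{\theta\to0}\limsup|a-b|/(|\theta|n)=0$.

Suppose $|\Psi|\le cn$ on $(0,1]^L$ and $\Psi$ is $c$-Lipschitz in $\ell^1$. Then
$$\min(\Phi+\theta\Psi)\approx\min\Phi+\theta\Psi(\boldsymbol\eta^*).\tag{20}$$
Indeed, a minimizer of the left side has potential at most $\min\Phi+2c|\theta|n$. By isolation, for any $\epsilon>0$ and small enough $\theta$, it is eventually within $\epsilon n$ of $\boldsymbol\eta^*$ in $\ell^1$.

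We first treat the chips. Multiply the variances in a set $T$ of rows by $1+\theta$. By (3), the mutual information is concave in $\theta$, with derivative $\frac12\sum_{l\in T}\mathcal E(W_l|\boldsymbol Y)$ at zero. The potential becomes $\Phi+\theta\Psi+O(\theta^2n)$, where
$$\Psi(\boldsymbol\eta)=\frac12\sum_{l\in T}\eta_l\sum_k\sigma_{lk}^2\mathcal E_k(z_k(\boldsymbol\eta)).$$
By (5), $\Psi(\boldsymbol\eta^*)=\frac12\sum_{l\in T}(1-\eta_l^*)$.

The derivative lies between the left and right difference quotients. Theorem 1 and (20) therefore give
$$\sum_{l\in T}\big[\mathcal E(W_l|\boldsymbol Y)-(1-\eta_l^*)\big]=o(n).$$
Take $T$ to be the set of positive terms, and then its complement. This proves the chip statement of Theorem 2.

For the symbols we use a side observation.

*Lemma 7:* Let $\pi:[-1,1]\to[1/8,3/8]$ be measurable. Given $\boldsymbol X$, let the $U_k$ be independent Bernoulli variables with means $\pi(X_k)$, independent of $\boldsymbol S$ and $\boldsymbol N$. Put $J_k(z)=I(X_k;\sqrt zX_k+N|U_k)$. Then
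$$\sum_k\big|I(X_k;\boldsymbol Y|U_k)-J_k(z_k^*)\big|=o(n).$$

*Proof:* Fix a set $T_0$ of symbols, and let $T$ contain each of its members independently with probability $\theta$. Consider three modifications of the system:

(a) delete the symbols in $T$;

(b) reveal $U_k$ for every $k\in T$;

(c) for every $k\in T$, take an independent copy $(X_k',U_k',\boldsymbol s_k')$ of the symbol, its side observation and its column, add $\boldsymbol s_k'X_k'$ to the output, and reveal $U_k'$.

Let $F_a,F_b,F_c$ be the resulting mutual informations, conditioned on what is revealed and averaged over $T$. Let $F_0=I(\boldsymbol X;\boldsymbol Y)$.

Given $T$ and the revealed variables, each system obeys (2) with $2B$ in place of $B$, so Theorem 1 applies. Its potential differs from $\Phi$ by terms multiplied by the indicators $1\{k\in T\}$, $1\{k\in T,U_k=u\}$ or $1\{k\in T,U_k'=u\}$, with $u\in\{0,1\}$. Lemma 4 replaces these indicators by their means, uniformly in $\boldsymbol\eta$. Then (20) gives
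$$F_a\approx F_0-\theta\sum_{k\in T_0}I_k(z_k^*),\quad F_b\approx F_0+\theta\sum_{k\in T_0}(J_k-I_k)(z_k^*),\quad F_c\approx F_0+\theta\sum_{k\in T_0}J_k(z_k^*).$$

The pairs $(X_k,U_k)$ are independent, so
$$F_b-F_a=\mathsf E\,I(\boldsymbol X_T;\boldsymbol Y|\boldsymbol U_T)\ge\theta\sum_{k\in T_0}I(X_k;\boldsymbol Y|U_k).$$
If $\boldsymbol Y'$ is the output in (c), then
$$F_c-F_0=\mathsf E\,I(\boldsymbol X_T';\boldsymbol Y'|\boldsymbol U_T')\le\mathsf E\sum_{k\in T}I(X_k';\boldsymbol Y'|\boldsymbol U_T',\boldsymbol X_{T\setminus k}',X_k)=\theta\sum_{k\in T_0}I(X_k;\boldsymbol Y|U_k).$$
The inequality holds because conditioning on independent symbols can only increase the information. The last equality holds because subtracting the known terms leaves a copy of the original system.

Both $F_b-F_a$ and $F_c-F_0$ are $\approx\theta\sum_{k\in T_0}J_k(z_k^*)$. Hence
$$\sum_{k\in T_0}\big[I(X_k;\boldsymbol Y|U_k)-J_k(z_k^*)\big]=o(n).$$
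Choosing $T_0$ according to the signs of the terms proves the lemma. ∎

### B. Proofs of Theorems 2, 3 and 5

A constant $\pi$ in Lemma 7 gives the first statement of Theorem 2. For general $\pi$ we have
$$I(U_k;\boldsymbol Y)=I(X_k;\boldsymbol Y)-I(X_k;\boldsymbol Y|U_k).$$
So the entropies $H(U_k|\boldsymbol Y)$ agree with their scalar-channel values up to a total error $o(n)$.

Take $\pi=\frac14+\lambda\phi$ with $|\lambda|\le\frac18$. This proves Theorem 5 for $\psi(x)=H_2(\frac14+\lambda x)$, where $H_2$ is the binary entropy function. The functions $\psi$ for which the theorem holds form a closed subspace of the continuous functions on $[-1,1]$, and this subspace contains the affine functions. Every derivative of $H_2$ of order $m\ge2$ is nonzero at $\frac14$. Finite differences in $\lambda$ therefore place $x^m$ in the subspace, and Theorem 5 follows from the Weierstrass theorem.

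The choice $\phi(x)=x$, $\psi(x)=x^2$ gives the symbol MMSE and completes Theorem 2.

For Theorem 3, let $\ell_k(x,u)$ be the logarithm of the density of $q_k^t(\cdot|u)$ with respect to $P_k$. Then
$$\mathsf E\,D(p_k\|\hat p_k^t)=I(X_k;\boldsymbol Y)-\mathsf E\,\ell_k(X_k,u_k^t),\qquad\mathsf E\,\ell_k(X_k,z_k^tX_k+\sqrt{z_k^t}N)=I_k(z_k^t).$$
Since $|\partial_u\ell_k|\le2$ and $|\partial_x\ell_k|\le|u|+B$, the two expectations of $\ell_k$ differ by $O(d_1+\sqrt{d_1})$, where $d_1$ is the distance in Proposition 2. That proposition and Theorem 2 now give Theorem 3. ∎

### C. Proof of Theorem 4

Let $I_X$ and $\mathcal E_X$ be the scalar functions for $P_X$. Chebyshev's inequality, (6) and Lipschitz continuity in $\eta$ give
$$\mathsf E\sum_l\sup_{0\le\eta\le1}\Big|\sum_k\rho_{lk}I_X(A_k^2\eta)-\beta\bar I(\eta)\Big|=o(n).\tag{21}$$
The same holds with $A_k^2\mathcal E_X(A_k^2\eta)$ and $\mathcal E_{X,A}(\eta)$ in place of $I_X(A_k^2\eta)$ and $\bar I(\eta)$. By passing to subsequences, we may condition on amplitudes for which both sums are $o(n)$. Bounded convergence then restores the average over amplitudes.

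By concavity,
$$I_X\Big(A_k^2\sum_l\rho_{lk}\eta_l\Big)\ge\sum_l\rho_{lk}I_X(A_k^2\eta_l)-c\Big|\sum_l\rho_{lk}-1\Big|.$$
Summing over $k$ and using (21), we obtain, uniformly in $\boldsymbol\eta$,
$$\Phi(\boldsymbol\eta)\ge\beta\sum_lC(\eta_l)-o(n).\tag{22}$$
For constant vectors the two sides agree up to $o(n)$. Theorem 1 now gives (a).

If $C$ has a unique minimizer, (22) shows that every $\boldsymbol\eta$ with $\Phi(\boldsymbol\eta)\le\min\Phi+o(n)$ satisfies $\sum_l|\eta_l-\eta_{\rm MAP}|=o(n)$. The minimizer is therefore isolated, and (b) follows.

Induction in (8) gives $\sum_l|\eta_l^t-\eta^{(t)}|=o(n)$, where
$$\eta^{(0)}=0,\qquad1/\eta^{(t+1)}=1+\beta\mathcal E_{X,A}(\eta^{(t)}).$$
This recursion is monotone, so $\eta^{(t)}$ increases to $\eta_{\rm BP}$. Theorem 3 yields (10). If $\eta_{\rm BP}=\eta_{\rm MAP}$, Pinsker's inequality gives the left side of (11).

Conversely, suppose $\eta_{\rm BP}<\eta_{\rm MAP}$. By orthogonality, Proposition 2 and Theorem 2,
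$$\frac1K{\sum_k}'\mathsf E\big(f_k^t(u_k^t)-\mathsf E[X_k|\boldsymbol Y]\big)^2\to\mathsf E\,\mathcal E_X(A^2\eta^{(t)})-\mathsf E\,\mathcal E_X(A^2\eta_{\rm MAP}).$$
The limit is bounded away from zero uniformly in $t$, because $\mathcal E_X$ is strictly decreasing. Each square on the left is at most $4\|p_k-\hat p_k^t\|_{\rm TV}$, so the left side of (11) fails.

Finally, on a cycle-free neighborhood the classical BP returns the exact posterior given the local chips. This posterior minimizes the expected divergence from $p_k$ among all functions of those chips and $\boldsymbol S$. Since $\hat p_k^t$ is such a function, the last assertion follows from (10) and Pinsker's inequality. ∎

### D. Isolation and Exceptional Chips

*Proof of Proposition 1:* Let $\Phi_\gamma$ be the potential of $\gamma\boldsymbol\Sigma$. By Theorem 1, the assumed limit is $\varphi(\gamma)=\lim n^{-1}\min\Phi_\gamma$. For $\boldsymbol\eta\in(0,1]^L$,
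$$\min\Phi_\gamma\le\Phi_\gamma(\boldsymbol\eta/\gamma)=\Phi(\boldsymbol\eta)+\frac{\gamma-1}2\sum_l(1-\eta_l)+O((\gamma-1)^2n).$$
Call $\boldsymbol\eta$ a near-minimizer along a subsequence if $\Phi(\boldsymbol\eta)\le\min\Phi+o(n)$. Letting $\gamma\to1$ from both sides shows that every near-minimizer satisfies
$$\frac1{2n}\sum_l(1-\eta_l)\to\varphi'(1).$$

The $I_k$ are concave and $\boldsymbol\Sigma$ is nonnegative, so the coordinatewise maximum and minimum obey
$$\Phi(\boldsymbol\eta\vee\boldsymbol\eta^*)+\Phi(\boldsymbol\eta\wedge\boldsymbol\eta^*)\le\Phi(\boldsymbol\eta)+\Phi(\boldsymbol\eta^*).$$
If $\boldsymbol\eta$ is a near-minimizer, so are both vectors on the left. Their coordinate sums then differ by $o(n)$. This difference is $\sum_l|\eta_l-\eta_l^*|$, which proves isolation. ∎

*Proof of Remark 1:* Whatever else is observed, chip $l$ adds at most $\frac12\sum_k\sigma_{lk}^2$ to the mutual information. The exceptional rows therefore change it by $o(n)$. The same is true in each modified system of Section VI-A, where their total variance at most doubles. The information inequalities used there hold for any profile, so the proofs go through unchanged.

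Now let $\rho_{lk}=H_{lk}/\Lambda_k$, where $\boldsymbol H$ is binary with symbol degrees $\Lambda_k$, and empty columns are set to zero. Assume (6), and assume that for each fixed $d$ only $o(n)$ symbols have degree below $d$. Both conditions hold in probability for the regular and Poisson ensembles with diverging symbol degrees, by Chebyshev's inequality.

Discard the rows whose sum exceeds $2\beta$ and the rows that meet a symbol of degree below $d$. If $d\to\infty$ slowly enough, only $o(n)$ rows are discarded. By (6) their total variance is $o(n)$, and the remaining profile obeys (2) with $\delta\to0$. ∎

## VII. Conclusion

For bounded inputs and small independent matrix entries with bounded row and column variance sums, one potential gives the mutual information of every sparsity pattern. When its minimizer is isolated, it also gives the equivalent scalar channels. For semi-regular systems with a unique minimizer, and with bounded chips or few short cycles, relaxed BP matches MAP estimation exactly when the smallest solution of the Guo–Verdú equation minimizes the scalar potential. The posteriors at a tie between minimizers, and the classical BP on graphs with many short cycles, are not treated here.

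## References

[1] T. Tanaka, "A statistical-mechanics approach to large-system analysis of CDMA multiuser detectors," *IEEE Trans. Inform. Theory*, vol. 48, 2002.

[2] D. Guo and S. Verdú, "Randomly spread CDMA: Asymptotics via statistical physics," *IEEE Trans. Inform. Theory*, vol. 51, 2005.

[3] A. Montanari and D. Tse, "Analysis of belief propagation for non-linear problems: The example of CDMA (or: How to prove Tanaka's formula)," in *Proc. IEEE Information Theory Workshop*, 2006.

[4] C.-C. Wang and D. Guo, "Belief propagation is asymptotically equivalent to MAP estimation for sparse linear systems," in *Proc. 44th Allerton Conf.*, 2006.

[5] S. B. Korada and N. Macris, "Tight bounds on the capacity of binary input random CDMA systems," *IEEE Trans. Inform. Theory*, vol. 56, 2010.

[6] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact," *IEEE Trans. Inform. Theory*, vol. 65, 2019.

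[7] J. Barbier, N. Macris, M. Dia, and F. Krzakala, "Mutual information and optimality of approximate message-passing in random linear estimation," *IEEE Trans. Inform. Theory*, vol. 66, 2020.

[8] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *Proc. Natl. Acad. Sci.*, vol. 116, 2019.

[9] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inform. Theory*, vol. 57, 2011.

[10] S. B. Korada and A. Montanari, "Applications of the Lindeberg principle in communications and statistical learning," *IEEE Trans. Inform. Theory*, vol. 57, 2011.

[11] W. Hachem, P. Loubaton, and J. Najim, "Deterministic equivalents for certain functionals of large random matrices," *Ann. Appl. Probab.*, vol. 17, 2007.

[12] A. Guionnet, J. Ko, F. Krzakala, and L. Zdeborová, "Low-rank matrix estimation with inhomogeneous noise," arXiv:2208.05918.

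[13] M. Aizenman, R. Sims, and S. L. Starr, "Extended variational principle for the Sherrington–Kirkpatrick spin-glass model," *Phys. Rev. B*, vol. 68, 2003.

[14] W. Hachem, "The SK model with a sparse variance profile: Free energy and AMP-based magnetization estimation at high temperature," arXiv:2604.25535.

[15] "The Edwards–Anderson model in large dimension," arXiv:2612.39737.

[16] "The local overlap law for the Edwards–Anderson model in high dimension," arXiv:2612.47098.

[17] M. Bayati, M. Lelarge, and A. Montanari, "Universality in polytope phase transitions and message passing algorithms," *Ann. Appl. Probab.*, vol. 25, 2015.

[18] W. Hachem, "Approximate message passing for sparse matrices with application to the equilibria of large ecological Lotka–Volterra systems," arXiv:2302.09847.

[19] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inform. Theory*, vol. 51, 2005.

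[20] M. Payaró and D. P. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inform. Theory*, vol. 55, 2009.

[21] D. S. Lubinsky, "A survey of weighted polynomial approximation with exponential weights," *Surv. Approx. Theory*, vol. 3, 2007.

[22] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[23] P. Diaconis and D. Freedman, "Asymptotics of graphical projection pursuit," *Ann. Statist.*, vol. 12, 1984.

[24] A. J. Stam, "Some inequalities satisfied by the quantities of information of Fisher and Shannon," *Inform. Control*, vol. 2, 1959.
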